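# On the Cost of Superfluous Predictors under Convex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best-case prediction loss of the Lasso is known to worsen when superfluous predictors are added to a regression. We determine by how much, and prove that no other convex penalty does better. Let $p_0$ of the $p$ coefficients be nonzero, in random positions. The penalty may be any convex function, designed with knowledge of the predictors and of the values of the coefficients. The regularization parameter may be chosen by an oracle who sees both the true mean and the noise. If the sparse eigenvalues of the design are bounded above, the total squared error is at least $\sum_j\min\{\beta_j^2,\,2\sigma^2\log(p/p_0)\}$, up to $o(\sigma^2p_0\log(p/p_0))$, as $p_0$ and $p/p_0$ grow. Unlike a minimax bound, this holds for arbitrarily strong signals, where subset selection pays no logarithmic factor. The Lasso attains the bound on nearly orthogonal designs, including designs with $p\gg n$. We also treat fixed $p_0$ and strongly correlated predictors, and find how much of the cost a nonconvex method of given stability can remove.

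**Keywords:** Convex regularization; Lasso; Oracle tuning; Lower bounds; High-dimensional data.

## 1. Introduction

A regression with many predictors is commonly fitted by minimizing
$$
\tfrac12\|y-X\beta\|^2+\lambda\,\mathrm{Pen}(\beta),\tag{1}
$$
where $X$ is a deterministic $n\times p$ matrix and $\lambda\ge0$. Most penalties in use are convex, beginning with the $\ell_1$ norm of the Lasso (Tibshirani, 1996). We work in the model
$$
y=X\beta_0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
$$
where $\beta_0$ has $p_0$ nonzero entries. Our subject is the optimal loss
$$
L_p^*=\inf_{\lambda\ge0}\frac{\|X(\hat\beta_\lambda-\beta_0)\|^2}{n},
$$
where $\hat\beta_\lambda$ ranges over the minimizers of (1). No rule for choosing $\lambda$ from the data can have a smaller loss.

Oracle inequalities bound the loss of the Lasso by a multiple of $\sigma^2p_0\log(p)/n$ (Bickel, Ritov and Tsybakov, 2009). Flynn, Hurvich and Simonoff (2017) stressed that such upper bounds do not show extra predictors to be harmless. For orthonormal predictors they proved that $L_p^*$ exceeds $L_{p_0}^*$, the optimal loss based on the true predictors alone, with positive probability. They called this *deterioration*. In their simulations it was far larger than the oracle inequalities suggested, and they reported signs of it for other penalties. Two questions remained. How large is the deterioration? And could a better penalty avoid it?

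Minimax theory does not answer them. The minimax loss for orthonormal and Gaussian designs is asymptotic to $2\sigma^2p_0\log(p/p_0)/n$ (Donoho et al., 1992; Su and Candès, 2016). That bound comes from coefficients just too small to detect, and it does not apply to a procedure tuned with knowledge of $\beta_0$. When the coefficients are large, the true predictors can be identified and a loss of order $\sigma^2p_0/n$ is attainable.

Earlier lower bounds for regularization restrict the penalty or the design. Zhang, Wainwright and Jordan (2017) allow oracle tuning, for coordinate-separable penalties on a specially constructed design. Bellec (2018) gives lower bounds for seminorm penalties, valid under data-driven tuning, in terms of two quantities that depend on the penalty. He evaluates them for the $\ell_1$ and nuclear norms. Celentano and Montanari (2022) treat permutation-invariant convex penalties for independent Gaussian predictors with $n$ proportional to $p$, and Tan, Yang and Rush (2026) study rotationally invariant designs. For noiseless recovery, Traonmilin, Gribonval and Vaiter (2021) show that the $\ell_1$ norm is the best convex regularizer under criteria based on restricted isometry.

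We answer both questions with a single lower bound. To our knowledge it is the first with a sharp constant that covers all convex penalties, oracle tuning and arbitrarily strong signals. It requires no separability, symmetry or homogeneity of the penalty, and the design is deterministic.

Section 2 states the bound and shows that the Lasso attains it. Section 3 considers strongly correlated predictors and nonconvex penalties, and Section 4 discusses the consequences. Appendix A contains the proofs, and Appendix B gives two sharpness examples.

## 2. Theoretical Results

The columns $x_1,\dots,x_p$ of $X$ have unit norm throughout. Let $\phi_+(m)$ and $\phi_-(m)$ be the maximum and minimum of $\|Xv\|^2$ over unit vectors $v$ with at most $m$ nonzero entries.

A penalty that is told which predictors are the true ones does not deteriorate, so this information has to be withheld. We fix $p_0$ arbitrary nonzero numbers and form $\beta_0$ by placing them in distinct, uniformly random positions, independently of $\varepsilon$. Their smallest and largest absolute values are $\beta_{\min}$ and $\beta_{\max}$.

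The penalty is any proper convex function $\mathrm{Pen}:\mathbb R^p\to(-\infty,\infty]$. It may depend on $X$, on $\sigma$ and on the $p_0$ numbers, but not on their positions or on $\varepsilon$. For an orthonormal design and a permutation-invariant penalty, the positions do not affect the distribution of the loss, and our results then hold for a fixed $\beta_0$.

Limits refer to sequences of problems in which all of these objects may vary. Put
$$
t=\sigma\sqrt{2\log(p/p_0)},\qquad R^2=p_0t^2,\qquad \Psi=\sum_{j=1}^p\min(\beta_{0j}^2,t^2).
$$
We use two assumptions.

**(A1)** $p/p_0\to\infty$, and $\phi_+(m)\le\Phi$ for a constant $\Phi$ and some $m\le p$ with $m/p_0\to\infty$.

**(A2)** Either $p_0\to\infty$, or $\beta_{\min}\ge\sigma\sqrt{\min(n,p)}\;p^{-o(1)}$.

The eigenvalue bound in (A1) is the upper half of the sparse Riesz condition of Zhang and Huang (2008). No lower bound on eigenvalues is needed. The second alternative in (A2) covers fixed coefficients in the usual scaling $\|x_j\|^2=n$. Appendix B shows that its exponent cannot be lowered when $p_0=1$.

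**Theorem 2.1.** *Assume (A1) and (A2). For every sequence of convex penalties and every $\eta>0$,*
$$
\Pr\big(nL_p^*\ge\Psi-\eta R^2\big)\to1 .
$$
*In particular, if $\beta_{\min}\ge t$, then*
$$
L_p^*\ge\big(2-o_P(1)\big)\frac{\sigma^2p_0\log(p/p_0)}{n}.\tag{2}
$$

The choice $\lambda=0$ shows that $nL_{p_0}^*/\sigma^2$ is stochastically at most $\chi^2_{p_0}$. Hence, in the setting of (2), every convex penalty satisfies $L_p^*/L_{p_0}^*\to\infty$ in probability. If $p_0\to\infty$, then
$$
\frac{L_p^*}{L_{p_0}^*}\ge\big(2-o_P(1)\big)\log(p/p_0).
$$
By comparison, the ratio of the two oracle bounds is of order $\log p/\log p_0$, which can remain bounded.

The proof rests on a lemma about how little can be learned from a weak signal. Write $[M]=\{1,\dots,M\}$. The *continuations* of a string $(\omega_1,\dots,\omega_{l-1})$ in a set $A\subset[M]^s$ are the $l$th coordinates of the elements of $A$ that begin with that string. For $D\subset[s]$, call a nonempty set $T\subset[M]^s$ a *$(k,D)$-tree* if each prefix of length $l-1$ that occurs in $T$ has exactly $k$ continuations in $T$ when $l\notin D$, and exactly one when $l\in D$.

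**Lemma 2.2.** *Let $2\le k<M$ and $\Gamma>0$. Let $x_{l,i}$, for $l\in[s]$ and $i\in[M]$, be unit vectors, and let $0<b_l\le\sqrt{2\log(M/k)}-\Gamma$. Draw $\omega$ uniformly from $[M]^s$ and put*
$$
z=\sum_{l=1}^s b_lx_{l,\omega_l}+\varepsilon,
$$
*where $\varepsilon$ is an independent standard normal vector. Let $Q(\omega,z)$ be a measurable function with at most $N$ values. Then there is a random set $D$ such that $\{\omega':Q(\omega',z)=Q(\omega,z)\}$ contains a $(k,D)$-tree, and*
$$
\mathbb E|D|\le\frac{2(\log N+s\log4)}{\Gamma^2}.
$$

Here is how the lemma is used. Reduce the large coefficients to just below $t$, keep the same noise, and call the resulting response $z$. Many placements of the coefficients are consistent with $z$. For each of them, restore the coefficients to full size and let the oracle tune the fit. The lemma provides a richly branching family of placements whose fits have almost the same residual sum of squares. Convexity then forces the least constrained of these fits to shrink the true predictors as much as the superfluous ones that could have replaced them. That shrinkage costs $\Psi$.

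The next result shows that the bound is attained.

**Theorem 2.3.** *Assume (A1) and (A2), and suppose that $\phi_-(m)\to1$. Then the Lasso satisfies*
$$
nL_p^*=\Psi+o_P(R^2).
$$

The design conditions hold for orthonormal predictors. They also hold, with probability tending to one, for normalized independent Gaussian predictors when $p/p_0\to\infty$ and $p_0\log(p/p_0)=o(n)$. These are the two designs simulated by Flynn et al. (2017). On such designs, whenever $\Psi/R^2$ stays away from zero, no convex penalty improves on the optimally tuned Lasso by any fixed percentage. The upper bound in Theorem 2.3 follows known lines (see Bellec, 2018). The new assertion is that it cannot be beaten.

**Example.** Consider a balanced factorial experiment with $f\to\infty$ two-level factors, in which a fixed number $p_0$ of main effects have fixed nonzero sizes. Including all interactions up to a fixed order $j$ gives an orthonormal design with $\log p\sim j\log f$. By Theorem 2.3, the Lasso has
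$$
nL_p^*=(2j+o_P(1))\,\sigma^2p_0\log f .
$$
Adding the two-way interactions therefore doubles the best-case loss, and adding the three-way interactions triples it. By Theorem 2.1, no permutation-invariant convex penalty does better.

## 3. Extensions

### 3.1 Correlated Predictors

Assumption (A1) can fail when the predictors share strong common factors. Some assumption is needed, since duplicating a predictor costs the Lasso nothing. The next theorem shows that a lower bound on the sparse eigenvalues is also enough by itself.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Suppose that $p\ge64p_0$, that $\psi=\phi_-(2p_0)>0$, and that $\psi p_0\beta_{\min}^2\ge n\sigma^2$. Then every convex penalty satisfies*
$$
\mathbb E\,L_p^*\ge\frac{\sigma^2}{n}\left\{\frac{c\,p_0\log(p/p_0)}{\log\big(2\beta_{\max}^2/(\psi\beta_{\min}^2)\big)}-1\right\}.
$$

Standard minimax lower bounds carry a factor such as $\phi_-(2p_0)/\phi_+(2p_0)$ (Raskutti, Wainwright and Yu, 2011). Here the largest eigenvalue is absent, and the smallest enters only through its logarithm. Appendix B shows that this dependence on $\psi$ has the correct order when $p_0=1$.

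### 3.2 Nonconvex Penalties

For fixed $\lambda$, the fitted values under a convex penalty are a 1-Lipschitz function of $y$. On orthonormal designs, SCAD (Fan and Li, 2001) and the minimax concave penalty (MCP; Zhang, 2010) give Lipschitz fits with a larger constant. This constant limits how much deterioration can be removed.

**Theorem 3.2.** *Assume (A1), and let all nonzero coefficients have absolute value $a$. Fix $\kappa\ge1$. Let $\mathcal F$ be a nonrandom finite family of $\kappa$-Lipschitz maps from $\mathbb R^n$ to $\mathbb R^n$, with $\log|\mathcal F|=o(p_0\log(p/p_0))$. Then*
$$
\min_{f\in\mathcal F}\|f(y)-X\beta_0\|^2\ge p_0\big(a-\kappa(a-t)_+\big)_+^2-o_P(R^2).
$$
*For orthonormal predictors, equality is attained by the MCP rule, which applies $v\mapsto\operatorname{sgn}(v)\min\{|v|,\kappa(|v|-t)_+\}$ to each entry of $X^Ty$.*

The family may contain several methods, each on a grid of several tuning parameters. For $\kappa>1$, the bound decreases from $R^2$ at $a=t$ to zero at $a=\kappa t/(\kappa-1)$. For $\kappa=1$ it never decreases. This agrees with the finding of Flynn et al. (2017) that SCAD deteriorates less than the Lasso, particularly when the signal is strong.

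## 4. Discussion

The deterioration of the Lasso is a consequence of convexity. On well-conditioned designs, each strong true predictor costs any convex method about $2\sigma^2\log(p/p_0)$ in total squared error, where least squares on the true predictors pays $\sigma^2$. Redesigning the penalty, tuning it perfectly and strengthening the signal all leave this cost in place.

Two remedies remain. One is prior information about which predictors matter, for example penalizing interactions more heavily than main effects. The other is a step that is not convex, such as refitting, subset selection or a concave penalty. Theorem 3.2 measures the stability that such a step must give up.

The results have limits. They assume Gaussian noise and unstructured sparsity. The constant 2 is a first-order limit and may be approached slowly. Theorem 2.1 is uninformative when $\Psi=o(R^2)$, and we have not found the sharp constant in Theorem 3.1. Grouped and hierarchical sparsity are natural next cases.

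## Appendix A: Technical Results

By rescaling we take $\sigma=1$. Write $s=p_0$ and $M=\lfloor p/s\rfloor$, and let $\Pi_K$ denote Euclidean projection on a closed convex set $K$. We begin with two reductions.

*Nested convex sets.* Let $\mathcal K$ consist of the column space of $X$ and the closures of the nonempty sets $\{X\beta:\mathrm{Pen}(\beta)\le\tau\}$, $\tau\in\mathbb R$. These sets are convex and totally ordered by inclusion. If $\hat\beta$ minimizes (1), then $X\hat\beta=\Pi_Ky$ for some $K\in\mathcal K$: take $\tau=\mathrm{Pen}(\hat\beta)$ when $\lambda>0$, and the column space when $\lambda=0$. Therefore
$$
nL_p^*\ge\ell(X\beta_0,\varepsilon)^2,\qquad \ell(\theta,\varepsilon)=\inf_{K\in\mathcal K}\|\Pi_K(\theta+\varepsilon)-\theta\|.
$$
We prove Theorems 2.1 and 3.1 for the continuous function $\ell$. Countably many of the maps $\Pi_K$ are dense among them for locally uniform convergence, so we may take $\mathcal K$ countable. The choices made below are then measurable.

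*Blocks.* Generate the positions by drawing $s$ disjoint blocks of $M$ columns at random, and then one column uniformly from each block. We condition on the blocks, and all bounds are uniform in them. Let $a_1\ge\dots\ge a_s>0$ be the absolute values of the coefficients. Let $x_{l,1},\dots,x_{l,M}$ be the columns of block $l$, multiplied by the sign of the $l$th coefficient. Then
$$
X\beta_0=\theta_\omega:=\sum_{l=1}^sa_lx_{l,\omega_l},\qquad \omega\text{ uniform on }[M]^s .
$$

The first lemma is a variant of the Sauer–Shelah induction, in the ordered form of Anstee, Rónyai and Sali (2002).

**Lemma A.1.** *Every $A\subset[M]^s$ can be partitioned into possibly empty sets $A_D$, $D\subset[s]$, such that:*

1. *if $A_D$ is nonempty, then $A$ contains a $(k,D)$-tree;*
2. *if $l\in D$, then each string of length $l-1$ has fewer than $k$ continuations in $A_D$.*

*Proof.* We use induction on $s$, the case $s=0$ being trivial. For $i\in[M]$, partition the section $\{(\omega_2,\dots,\omega_s):(i,\omega_2,\dots,\omega_s)\in A\}$ into sets $A^i_E$, $E\subset\{2,\dots,s\}$. For each $E$, let
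$$
U_E=\{i:A^i_E\ne\emptyset\},\qquad B_E=\bigcup_{i\in U_E}\{i\}\times A_E^i .
$$
If $|U_E|\ge k$, put $A_E=B_E$ and $A_{E\cup\{1\}}=\emptyset$. Otherwise put $A_{E\cup\{1\}}=B_E$ and $A_E=\emptyset$.

For property 1, choose $k$ elements of $U_E$ in the first case and one in the second, and attach to each the tree given by induction. Property 2 holds by construction for $l=1$ and by induction for $l>1$. ∎

*Proof of Lemma 2.2.* Fix a partition as in Lemma A.1 for every subset of $[M]^s$. Let $A=\{\omega':Q(\omega',z)=Q(\omega,z)\}$, and define $D$ by $\omega\in A_D$. Then $A$ contains a $(k,D)$-tree.

Put $W=(Q(\omega,z),D)$. Its entropy is at most $\log N+s\log2$, and $A_D$ is a function of $(z,W)$. Define the list $S_l(z,\omega_{<l},W)$ to be the set of continuations of $\omega_{<l}$ in $A_D$ if $l\in D$, and the empty set otherwise. For any values of its arguments this list has fewer than $k$ elements. Moreover,
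$$
l\in D\iff\omega_l\in S_l(z,\omega_{<l},W).
$$

Fix $l$. Draw $W'$ from the conditional distribution of $W$ given $(z,\omega_{<l})$, using fresh randomness. We first bound the probability of the event $E=\{\omega_l\in S_l(z,\omega_{<l},W')\}$.

Let $P_0$ be the law of $(\omega,z,W')$ when the term $b_lx_{l,\omega_l}$ is omitted from $z$ and $W'$ is drawn from the same kernel. Under $P_0$ the list is independent of $\omega_l$, so $P_0(E)\le k/M$. For $\alpha>1$, the Gaussian likelihood ratio of the actual law to $P_0$ has $\alpha$th moment $\exp\{\alpha(\alpha-1)b_l^2/2\}$ under $P_0$. Hölder's inequality with $\alpha=\sqrt{2\log(M/k)}/b_l$ gives
$$
\Pr(E)\le(k/M)^{1-1/\alpha}e^{(\alpha-1)b_l^2/2}
=\exp\Big\{-\tfrac12\big(\sqrt{2\log(M/k)}-b_l\big)^2\Big\}\le e^{-\Gamma^2/2}.
$$

The Kullback–Leibler divergence of the law of $(z,\omega_{\le l},W)$ from that of $(z,\omega_{\le l},W')$ is the conditional mutual information $I(\omega_l;W\mid z,\omega_{<l})$. As in Fano's inequality, data processing gives
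$$
\frac{\Gamma^2}{2}\Pr(l\in D)\le I(\omega_l;W\mid z,\omega_{<l})+\log2 .
$$
Sum over $l$. By the chain rule, the information terms add up to $I(\omega;W\mid z)\le\log N+s\log2$. ∎

The next lemma collects two consequences of (A1).

**Lemma A.2.** *Assume (A1), and let $b_1,\dots,b_s\ge0$ be nonrandom.*

*(a) Let $1\le k\le\min(M,m/s)$ be an integer and let $F\subset[s]$. For each $l\in F$, let $\tilde x_l$ be a convex combination of $x_{l,1},\dots,x_{l,M}$ with weights at most $1/k$. Then*
$$
\Big\|\sum_{l\in F}b_l\tilde x_l\Big\|^2\le\frac{\Phi}{k}\sum_{l\in F}b_l^2 .
$$

*(b) $\big\|\sum_lb_lx_{l,\omega_l}\big\|^2=(1+o_P(1))\sum_lb_l^2$.*

*Proof.* (a) The left side is convex in the weights. It is therefore largest when each weight vector is an extreme point, that is, uniform on $k$ indices. The coefficient vector then has at most $ks\le m$ nonzero entries and squared norm $\sum_Fb_l^2/k$.

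(b) Let $k_0=\min(M,\lfloor m/s\rfloor)$, which tends to infinity. Put $\bar x_l=\mathbb E\,x_{l,\omega_l}$ and $\xi_l=x_{l,\omega_l}-\bar x_l$. By (a), $\|\sum b_l\bar x_l\|^2\le(\Phi/k_0)\sum b_l^2$, and $\|\xi_l\|=1+o(1)$ uniformly.

Averaging over the $k_0$-element subsets of a block shows that $\mathrm{Cov}(\xi_l)\preceq(\Phi/k_0)I$. The $\xi_l$ are independent and centered, with $\mathbb E\|\xi_l\|^2\le1$. Hence
$$
\mathbb E\Big(\sum_{l\ne l'}b_lb_{l'}\langle\xi_l,\xi_{l'}\rangle\Big)^2\le\frac{2\Phi}{k_0}\Big(\sum_lb_l^2\Big)^2 .
$$
Expanding $\|\sum b_l\xi_l\|^2$ gives the claim. ∎

*Proof of Theorem 2.1.* Projecting $\varepsilon$ on the column space of $X$ does not change $\ell$. We work in that space, whose dimension is $d\le\min(n,p)$.

Fix $\delta\in(0,1)$ and an integer $k\ge256\Phi/\delta^2$. Constants below may depend on $\delta$ and $\Phi$. Put $r=(1-\delta)\sqrt\Psi-\delta R$. Since $\Psi\le R^2$, the inequality $\ell\ge r$ implies $\ell^2\ge\Psi-4\delta R^2$. It is thus enough to prove that
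$$
\Pr\{\ell(\theta_\omega,\varepsilon)<r\}\to0 .
$$
Suppose instead that this probability stays away from zero along a subsequence. Then $r>0$ along it.

*Step 1: weakening the signal.* Define
$$
b_l=(1-\delta)\min(a_l,t),\qquad g_l=a_l-b_l>0,\qquad q_l=b_l/g_l .
$$
Because $a_l$ is nonincreasing in $l$,
$$
0<q_1\le\dots\le q_s\le\delta^{-1}\min(1,t/a_s).\tag{3}
$$
For any string $\omega$ and any vector $z$, write
$$
w_\omega=\sum_lb_lx_{l,\omega_l},\qquad
y_\omega=z+\sum_lg_lx_{l,\omega_l}=\theta_\omega+(z-w_\omega).
$$
Call the pair $(\omega,z)$ *successful* if:

- (i) $\ell(\theta_\omega,z-w_\omega)<r$;
- (ii) $\|w_\omega\|\ge r+\delta R/2$;
- (iii) $\|z-w_\omega\|\le t\sqrt d$ and $\sum_l\langle z-w_\omega,x_{l,\omega_l}\rangle^2\le R^2$.

Take $\omega$ uniform and $z=w_\omega+\varepsilon$. Then (ii) holds with probability tending to one by Lemma A.2(b), and (iii) holds with probability at least $1-2/t^2$ by Markov's inequality. So the probability of success stays away from zero.

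For a successful pair, let $K_\omega$ be the first set in an enumeration of $\mathcal K$ for which the error $h_\omega=\Pi_{K_\omega}y_\omega-\theta_\omega$ has norm less than $r$. The corresponding residual is
$$
u_\omega=y_\omega-\Pi_{K_\omega}y_\omega=z-w_\omega-h_\omega .\tag{4}
$$

*Step 2: finding a tree.* For a successful pair, let $Q(\omega,z)$ be the list of integers
$$
\Big\lfloor\tfrac12q_s\big(\|u_\omega\|^2-\|z\|^2\big)\Big\rfloor,\quad
\lfloor\langle z,x_{1,\omega_1}\rangle\rfloor,\ \dots,\ \lfloor\langle z,x_{s,\omega_s}\rangle\rfloor .
$$
Give all unsuccessful pairs one further value of $Q$. We count the number $N$ of possible values.

We have $\|w_\omega\|\le\sqrt\Phi R$ and $\|h_\omega\|\le R$. By (iii) and (4), the first integer is $O\{1+q_sR(t\sqrt d+R)\}$ in absolute value. The vector $(\langle z,x_{l,\omega_l}\rangle)_l$ has Euclidean norm at most $(\Phi+1)R$. The other $s$ integers therefore have $\ell_1$ norm $O(st)$, which leaves at most $(Ct)^s$ possibilities for them. Using (3),
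$$
\log N\le\log\Big(1+\frac{\sqrt d}{\max(1,a_s)}\Big)+O(\log R+s\log t).
$$
The second term is $o(R^2)$ because $t\to\infty$. The first is $o(R^2)$ by (A2), since $\log p=O(R^2)$ always, and $\log p=o(R^2)$ when $s\to\infty$.

Eventually Lemma 2.2 applies with $\Gamma=\delta t/2$, and it gives $\mathbb E|D|=o(s)$. So with positive probability the pair $(\omega,z)$ is successful and $|D|\le s/k$. Fix such an outcome. It provides a vector $z$ and a $(k,D)$-tree $T$, with $|D|\le s/k$, whose elements are all successful with $z$ and share one value of $Q$. The rest of the proof is deterministic.

*Step 3: using convexity.* From now on, let $\omega$ denote an element of $T$ whose set $K_\omega$ is largest under inclusion. The function $F(y)=\frac12\mathrm{dist}(y,K_\omega)^2$ is convex and has gradient $u_\omega$ at $y_\omega$. For $\omega'\in T$ we have $K_{\omega'}\subset K_\omega$, so
$$
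\langle u_\omega,y_{\omega'}-y_\omega\rangle\le F(y_{\omega'})-F(y_\omega)
\le\tfrac12\|u_{\omega'}\|^2-\tfrac12\|u_\omega\|^2\le\frac1{q_s}.\tag{5}
$$
The last inequality uses the first entry of $Q$.

For $i\in[s]$, average (5) over the $\omega'\in T$ that agree with $\omega$ in the first $i-1$ coordinates. Writing $\bar x_l^{(i)}$ for the average of $x_{l,\omega'_l}$, we obtain
$$
\sum_{l\ge i}g_l\big\langle u_\omega,\bar x_l^{(i)}-x_{l,\omega_l}\big\rangle\le\frac1{q_s}.
$$
Multiply by $q_i-q_{i-1}\ge0$, where $q_0=0$, and sum over $i$. Since $g_lq_l=b_l$, the result is
$$
\langle u_\omega,\tilde w-w_\omega\rangle\le1,\qquad
\tilde w=\sum_lb_l\tilde x_l,\qquad
\tilde x_l=\sum_{i\le l}\frac{q_i-q_{i-1}}{q_l}\,\bar x_l^{(i)}.\tag{6}
$$

*Step 4: the contradiction.* Each $\tilde x_l$ is a convex combination of the vectors $x_{l,\omega'_l}$, $\omega'\in T$. For $l\notin D$, no column has weight above $1/k$, because every prefix of length $l-1$ has $k$ equally likely continuations. Apply Lemma A.2(a) outside $D$, and apply it with $k=1$ on $D$. This gives
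$$
\|\tilde w\|\le R\sqrt{\Phi/k}+t\sqrt{\Phi|D|}\le2R\sqrt{\Phi/k}\le\delta R/8 .
$$
The last $s$ entries of $Q$ are constant on $T$, so $|\langle z,\tilde w-w_\omega\rangle|\le\sum_lb_l\le st$. Substituting (4) into (6) therefore yields
$$
\langle w_\omega+h_\omega,\;w_\omega-\tilde w\rangle\le1+st=o(R^2).
$$
On the other hand, $\|h_\omega\|<r$ and (ii) show that the left side is at least
$$
\|w_\omega\|\big(\|w_\omega\|-r-2\|\tilde w\|\big)\ge\frac{\delta R}{2}\cdot\frac{\delta R}{4}.
$$
This contradiction proves the theorem. ∎

*Proof of Theorem 2.3.* Only the upper bound remains. Fix $\delta>0$ and take $\lambda=(1+\delta)t$. Let $S=\{j:|\beta_{0j}|>t\}$, let $\bar\beta$ be the restriction of $\beta_0$ to $S$, and put $v=\hat\beta_\lambda-\bar\beta$. The optimality conditions for (1) give
$$
\|X(\hat\beta_\lambda-\beta_0)\|^2-\|X(\bar\beta-\beta_0)\|^2
\le2\langle X^T\varepsilon,v\rangle+2\lambda\big(\|v_S\|_1-\|v_{S^c}\|_1\big)-\|Xv\|^2 .\tag{7}
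$$
Define
$$
\zeta^2=\sum_{j\in S}(x_j^T\varepsilon)^2+\sum_{j\notin S}(|x_j^T\varepsilon|-t)_+^2,\qquad B=\zeta+\lambda\sqrt{|S|}.
$$
A standard normal $Z$ satisfies $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}=s/p$, so $\mathbb E\zeta^2\le2s$. Also $\langle X^T\varepsilon,v\rangle\le\zeta\|v\|+t\|v_{S^c}\|_1$. The right side of (7) is therefore at most
$$
2B\|v\|-2\delta t\|v_{S^c}\|_1-\|Xv\|^2.\tag{8}
$$

To compare $\|v\|$ with $\|Xv\|$ we use Maurey's sampling argument, as in Oliveira (2016). Assume $v\neq0$. Let $V$ be the average of $m$ independent vectors, each equal to $\|v\|_1\operatorname{sgn}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. With $\psi=\phi_-(m)$,
$$
0\le\mathbb E\big(\|XV\|^2-\psi\|V\|^2\big)=\frac{m-1}{m}\big(\|Xv\|^2-\psi\|v\|^2\big)+\frac{1-\psi}{m}\|v\|_1^2 .
$$
Since $\psi\to1$, $s/m\to0$ and $\|v\|_1\le\sqrt s\|v\|+\|v_{S^c}\|_1$, it follows that
$$
\|v\|\le(1+o(1))\big(\|Xv\|+\|v_{S^c}\|_1/\sqrt m\big).
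$$
Now $B/\sqrt m=o_P(t)$. So with probability tending to one, (8) is at most $(1+o(1))B^2$, which equals $(1+\delta)^2t^2|S|+o_P(R^2)$. By Lemma A.2(b), $\|X(\bar\beta-\beta_0)\|^2=\sum_{j\notin S}\beta_{0j}^2+o_P(R^2)$. Hence $nL_p^*\le(1+\delta)^2\Psi+o_P(R^2)$ for every $\delta>0$. ∎

*Proof of Theorem 3.1.* Put $r^2=\max\{1,4\,\mathbb E\,\ell(\theta_\omega,\varepsilon)^2\}$. Since $\ell\le\|\varepsilon\|$, we have $r\le2\sqrt n$. Let $G$ be the set of $\omega$ for which
$$
\mathbb E_\varepsilon\,\ell(\theta_\omega,\varepsilon)^2\le r^2
\quad\text{and}\quad
\|\theta_\omega-\mathbb E\theta_\omega\|\le2\beta_{\max}\sqrt s .
$$
By Markov's inequality, $|G|\ge M^s/2$. Write $\Theta=\{\theta_\omega:\omega\in G\}$.

We first show that $\Theta$ has small dimension at every large scale. Let $\rho\ge\sqrt n$, and let $P\subset\Theta$ be $\rho$-separated with diameter at most $4\rho$. We claim that
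$$
\log|P|\le Cr^2\tag{9}
$$
for an absolute constant $C$.

For each $\theta\in P$, consider the collection of sets in $\mathcal K$ that meet the open ball of radius $2r$ about $\theta$. These collections are nested, because $\mathcal K$ is totally ordered. Choose $\theta$ with the smallest collection.

With probability at least $1/2$, both $\ell(\theta,\varepsilon)<2r$ and $\|\varepsilon\|\le2\sqrt n$. On this event some $K\in\mathcal K$ has $\Pi_K(\theta+\varepsilon)=\theta+h$ with $\|h\|<2r$. By the choice of $\theta$, for each $\theta'\in P$ the set $K$ contains a point $\theta'+h'$ with $\|h'\|<2r$. The projection inequality $\langle\varepsilon-h,\theta'+h'-\theta-h\rangle\le0$ then gives
$$
\max_{\theta'\in P}\langle\varepsilon,\theta'-\theta\rangle\le8r\rho+4r(2\sqrt n+2r)\le32r\rho .
$$
This maximum is a $4\rho$-Lipschitz function of $\varepsilon$, so its mean is within $4\rho$ of its median and is at most $36r\rho$. By Sudakov's inequality, the mean is at least a constant multiple of $\rho\sqrt{\log|P|}$. This proves (9).

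By (9), the part of $\Theta$ in any ball of radius $2\rho$ is covered by at most $e^{Cr^2}$ balls of radius $\rho$ centered in $\Theta$. Let
$$
\rho_0=\beta_{\min}\sqrt{\psi s}\ge\sqrt n,\qquad J=\big\lceil\log_2(2\beta_{\max}\sqrt s/\rho_0)\big\rceil .
$$
After $J$ halvings, $\Theta$ is covered by at most $e^{CJr^2}$ balls of radius $\rho_0$ centered in $\Theta$.

If $\omega$ and $\omega'$ differ in $j$ coordinates, then $\|\theta_\omega-\theta_{\omega'}\|^2\ge2j\psi\beta_{\min}^2$. A string whose mean lies in one of the balls therefore differs from the center in at most $s/2$ coordinates, and each ball accounts for at most $2^sM^{s/2}$ strings. Thus
$$
M^s/2\le e^{CJr^2}2^sM^{s/2}.
$$
For $M\ge64$ this gives $CJr^2\ge(s/6)\log M$. The theorem follows, since $\mathbb E\ell^2\ge(r^2-1)/4$. ∎

*Proof of Theorem 3.2.* Fix $\delta\in(0,1)$ and an integer $k\ge8\Phi/\delta$. Put
$$
b=(1-\delta)\min(a,t),\qquad \gamma=a-\kappa(a-b),\qquad v_\omega=\sum_lx_{l,\omega_l}.
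$$
Then $a-\kappa(a-t)_+-\kappa\delta t\le\gamma\le t$. As $\delta$ is arbitrary, it suffices to consider $\gamma>0$ and to show that the smallest squared error is at least $(1-\delta)\gamma^2s$ with probability tending to one.

For any $z$, let $y_\omega=z+(a-b)v_\omega$. Call $(\omega,z)$ successful if $\|v_\omega\|^2\ge(1-\delta/2)s$ and some $f\in\mathcal F$ has $\|f(y_\omega)-av_\omega\|^2<(1-\delta)\gamma^2s$. Let $Q$ record the first such $f$, with one further value for unsuccessful pairs.

Suppose the claim fails, and take $z=bv_\omega+\varepsilon$. As in the proof of Theorem 2.1, Lemmas A.2(b) and 2.2 provide a vector $z$ and a $(k,D)$-tree $T$, with $|D|\le s/k$, whose elements are all successful with the same $f$. The errors $h_\omega=f(y_\omega)-av_\omega$ satisfy
$$
\|h_\omega-h_{\omega'}\|\ge\{a-\kappa(a-b)\}\|v_\omega-v_{\omega'}\|=\gamma\|v_\omega-v_{\omega'}\| .
$$
Square this and average over independent uniform elements $\omega,\omega'$ of $T$. By Lemma A.2(a), the mean of $v_\omega$ over $T$ has norm at most $2\sqrt{\Phi s/k}$. Hence
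$$
\frac1{|T|}\sum_{\omega\in T}\|h_\omega\|^2\ge\gamma^2s\,(1-\delta/2-4\Phi/k)\ge(1-\delta)\gamma^2s,
$$
which contradicts success.

For the last assertion, note that the MCP rule is $\kappa$-Lipschitz and has error $(a-\kappa(a-t)_+)_+$ at the noiseless input $a$. The noise on the true predictors changes the norm of the error by $O_P(\sqrt s)$. The other coordinates contribute an expected squared error of at most $\kappa^2p\,\mathbb E(|Z|-t)_+^2\le\kappa^2s$. Both effects on the squared error are $o_P(R^2)$. ∎

## Appendix B: Sharpness with One True Predictor

Here $\sigma=1$, $p_0=1$ and $\beta_0=ae_j$ with $a>0$.

**Assumption (A2).** Let $X=I_p$ and $a=p^\alpha$ with $0<\alpha<1/2$, so that $\Psi=2\log p$ for large $p$. Divide the coordinates into $B=\lfloor\sqrt p/(a\log p)\rfloor$ groups of nearly equal size. To each coordinate $j'$ in group $i$, attach the closed ball with center $ae_{j'}$ and radius $i/B$. Let $K_i$ be the convex hull of the balls of the first $i$ groups.

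Suppose that $j$ lies in group $i$. Put $u=\varepsilon+\tau e_j$, where $\tau\ge0$ raises $\varepsilon_j$ to the largest noise value in that group. With probability tending to one, $\|u\|/B>2a\|u\|_\infty$. On that event $\langle u,\cdot\rangle$ is maximized over $K_i$ at
$$
x=ae_j+\frac iB\,\frac{u}{\|u\|},
$$
so $\Pi_{K_i}(x+u)=x$. Projections are 1-Lipschitz, and therefore
$$
\|\Pi_{K_i}y-\beta_0\|^2\le(\tau+2)^2=(1+2\alpha+o_P(1))\log p .
$$
Now take the convex penalty $\sum_iA^i\,\mathrm{dist}(\beta,K_i)$ with $\lambda=A^{1/2-i}$. Its fit tends to $\Pi_{K_i}y$ as $A\to\infty$. If $A$ grows fast enough with $p$, this penalty violates the conclusion of Theorem 2.1. So the exponent $1/2$ in (A2) cannot be lowered.

**The logarithm in Theorem 3.1.** Let $\psi>0$ be sufficiently small. A volume argument gives unit vectors $v_1,\dots,v_p\in\mathbb R^d$ with
$$
|\langle v_i,v_{i'}\rangle|\le1-\psi^{1/4}\quad(i\ne i'),\qquad d\le C\Big(1+\frac{\log p}{\log(1/\psi)}\Big).
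$$
Define $x_i=(\sqrt{1-\psi}\,v_i,\sqrt\psi\,e_i)\in\mathbb R^{d+p}$. These columns have unit norm, and $X^TX\succeq\psi I$.

Split $\varepsilon=(\varepsilon',\varepsilon'')$ accordingly, and put $u=(\tau v_j,\varepsilon'')$ with $\tau=4\psi^{1/4}\|\varepsilon''\|_\infty$. For $i\ne j$,
$$
x_j^Tu-|x_i^Tu|\ge\sqrt{1-\psi}\,\psi^{1/4}\tau-2\sqrt\psi\,\|\varepsilon''\|_\infty\ge0 .
$$
Hence the Lasso with $\lambda=x_j^Tu$ maps the response $X\beta_0+u$ exactly to the fit $X\beta_0$. The fit is 1-Lipschitz in the response, so for every $a$,
$$
\mathbb E\,nL_p^*\le\mathbb E\|\varepsilon-u\|^2\le2d+2\,\mathbb E\tau^2\le C'\Big(1+\frac{\log p}{\log(1/\psi)}\Big).
$$
This matches Theorem 3.1 up to constants.

## References

Anstee, R. P., Rónyai, L. and Sali, A. (2002). Shattering news. *Graphs Combin.* **18**, 59–73.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

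Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705–1732.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50**, 170–196.

Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. Ser. B* **54**, 41–81.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348–1360.

Flynn, C. J., Hurvich, C. M. and Simonoff, J. S. (2017). On the sensitivity of the Lasso to the number of predictor variables. *Statist. Sci.* **32**, 88–105. arXiv:1403.4544.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* **166**, 1175–1194.

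Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* **57**, 6976–6994.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* **44**, 1038–1068.

Tan, B., Yang, A. and Rush, C. (2026). Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58**, 267–288.

Traonmilin, Y., Gribonval, R. and Vaiter, S. (2021). A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894–942.

Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* **36**, 1567–1594.

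Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* **11**, 752–799.
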